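# Single-Source Multipath Routing in Unit-Capacity Networks: Congestion Bounds Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multipath congestion minimization, request $i$ must be routed on $k_i$ edge-disjoint paths in a directed graph, and the maximum number of paths on an edge is to be minimized. Chekuri and Idleman [7] gave an $O(\log n/\log\log n)$-approximation by rounding a multiroute flow relaxation. We study the problem with unit capacities, unit demands and a common source. We show that the dependence on $n$ then disappears.

Let $k=\max_i k_i$. We prove that the integrality gap of the relaxation is $O(\log k)$, and that it is $\Omega(\log k/\log\log k)$ even in acyclic graphs. The upper bound gives a randomized polynomial-time $O(\log k)$-approximation in acyclic graphs. For arbitrary directed graphs we give a deterministic $O(k\log k)$-approximation. This is a constant factor for every fixed $k$, including the case $k=2$ of $1+1$ protection. The logarithmic bound is proved algebraically, by showing that a determinant built from a generic network code is nonzero.

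**Keywords and phrases** multipath routing, congestion minimization, multiroute flows, gammoids, network coding

## 1 Introduction

Congestion minimization asks for one path for each of $h$ source-sink pairs in an $n$-node directed graph, with as few paths as possible on the busiest edge. Randomized rounding gives an $O(\log n/\log\log n)$-approximation [21], which is optimal under a standard complexity assumption [9]. Motivated by fault tolerance, Srinivasan [22] introduced the *multipath* version, in which pair $i$ needs $k_i$ edge-disjoint paths. Chekuri and Idleman [7] obtained the same ratio for it through multiroute flows [15, 1], along with a better ratio when each pair's paths have few edges in total. As in [7], we work with unit capacities and unit demands.

**Routing from a single source:** For ordinary routing, a common source changes the problem completely. With unit demands it becomes a single-commodity flow problem and is solved exactly. With arbitrary demands it has a constant-factor approximation [11]; see [17] for recent work. Does this advantage survive when each request needs backup paths?

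The usual argument breaks down already for $k_i=2$. One can add the flows of all requests and round the sum, but a path decomposition of the result may put two paths of one request on the same edge. This is the loss of disjointness that [7] identified in an earlier algorithm. Sampling each request separately preserves disjointness but ignores the common source. To our knowledge, no ratio independent of the network size was known for single-source instances with $k\ge2$.

**Our contribution:** Consider a single-source instance with $k=\max_i k_i$ and fractional congestion $C\ge1$. We prove the following.

- In every directed graph there is an integral routing with congestion at most $3\lceil C\ln 3k\rceil$. In acyclic graphs it can be found in expected polynomial time (Theorem 5).
- In every directed graph, a deterministic polynomial-time algorithm finds a routing with congestion at most $6k\lceil C\ln 3k\rceil$. In fact it splits the requests into that many *rounds*, or wavelengths, such that all paths in a round are edge-disjoint (Theorem 3).
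- The integrality gap is $\Omega(\log k/\log\log k)$, and exact optimization is NP-hard for a fixed $k$. With non-uniform capacities the gap is at least $k$, so our logarithmic bound does not extend to that setting (Theorem 7).

Thus the single-source integrality gap is determined up to a factor $O(\log\log k)$. It depends on the number of paths per request, and not on the network size, the number of requests or the path lengths. In graphs with directed cycles, our $O(\log k)$ bound is an existence result. Reversing the edges gives the same results for a common sink.

**Techniques and related work:** We represent the requests as subspaces of a generic linear network code. This representation of disjoint paths goes back to Mason [20] and Lindström [19]; see also [16, 8]. We first show that the subspaces cannot overlap much with the span of any set of edges. We then tensor each subspace with a generic vector of dimension $O(C\log k)$ and prove that the resulting spaces are independent. A monomial of the corresponding determinant contains the routing. The independence proof differentiates generic linear relations, an idea familiar from the study of matrix spaces of bounded rank [13].

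Routing in rounds is related to matroid-intersection coloring [2, 5, 3], where tensor products of matroids have recently been used [14]. There an item is one element in each of several matroids. Here it is $k_i$ elements of one matroid, and a bound on the chromatic number of that matroid is not enough. Our algorithm for rounds borrows rising prices from auctions [6] and a factor-two replacement rule from streaming matching [12]. Our lower bound uses a recursive instance of the kind found in [18, 10].

## 2 Background on multiroute flows and linked sets

The input is a loopless directed multigraph $G=(V,E)$, a source $s$, and requests $(t_i,k_i)$ for $i=1,\dots,h$, with $t_i\ne s$ and $k_i\ge1$. Sinks may repeat. We may assume that no edge enters $s$.

**The relaxation:** Figure 1 is the edge-based relaxation of [7], with the valid constraint $C\ge 1$ made explicit. We assume it is feasible, fix an optimal solution $(x,C)$, and put
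$$J=\lceil C\ln 3k\rceil,\qquad B=3J/2 .$$

$$
\begin{aligned}
\min\ & C\\
& x_i \text{ is an } s\text{-}t_i \text{ flow of value } k_i && i=1,\dots,h\\
& \textstyle\sum_i x_{i,e}\le C && e\in E\\
& 0\le x_{i,e}\le 1,\quad C\ge1 && e\in E,\ i=1,\dots,h
\end{aligned}
$$

■ **Figure 1** The multiroute flow relaxation with a common source.

**Linked sets:** For each $i$, add a node $t_i'$ and a set $T_i$ of $k_i$ parallel edges from $t_i$ to $t_i'$. Extend $x_i$ by one unit on each of them. From now on $E$ includes $T=\bigcup_i T_i$.

A *linkage* of $X\subseteq E$ is a family of $|X|$ walks from $s$ whose last edges are the elements of $X$, and in which no edge occurs twice. We call $X$ *linked* if it has a linkage. This can be tested by one maximum flow computation. Each $T_i$ is linked, by integrality of flows. A linkage of $T_i$ yields $k_i$ edge-disjoint $s$-$t_i$ paths after shortcutting.

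**A generic network code:** Write $e\to f$ if the head of $e$ is the tail of $f$, and introduce a variable $z_{ef}$ for each such pair. Set $z_{ef}=0$ for all other pairs. Let
$$N=\mathrm{Id}-(z_{ef}),\qquad M=N^{-1}.$$
Let $E_s$ be the set of edges leaving $s$. The *vector of an edge* $f$ is $g_f=(M_{bf})_{b\in E_s}$. The edges of $E_s$ receive the standard basis vectors, and
$$g_f=\sum_{e\to f}z_{ef}\,g_e\qquad(f\notin E_s).\tag{1}$$
The *monomial of a linkage* is the product of $z_{ef}$ over all pairs of consecutive edges on its walks. The next lemma is classical. We include the proof because we need its precise form in graphs with cycles.

► **Lemma 1.** *Let $X\subseteq E$ and $E'\subseteq E_s$ have equal size. Then $\det N\cdot\det M[E',X]$ is a polynomial. Each of its monomials has total degree at most one in $(z_{ef})_f$ for every $e$, and is divisible by the monomial of a linkage of $X$. Moreover, $X$ is linked if and only if the vectors $g_f$, $f\in X$, are independent.*

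**Proof.** By Jacobi's identity the expression equals $\pm\det N[E\setminus X,E\setminus E']$. Its terms correspond to bijections $\pi:E\setminus X\to E\setminus E'$ with $\pi(e)=e$ or $e\to\pi(e)$ for every $e$. Different bijections give different monomials. Following $\pi$ from the edges of $E'$ produces a linkage of $X$. Conversely, a linkage of $X$ with first edges $E'$ defines such a bijection, fixing all unused edges. All the claims follow. ◀

For $Z\subseteq E$, let $\langle Z\rangle$ be the span of its vectors and let $\rho(Z)=\dim\langle Z\rangle$. Define the *overlap* of request $i$ with $Z$ as
$$\omega_i(Z)=\dim\big(\langle T_i\rangle\cap\langle Z\rangle\big)=k_i+\rho(Z)-\rho(T_i\cup Z).$$
It is nondecreasing in $Z$.

## 3 Multipath routing from a single source

Both upper bounds use the fractional solution only through the following lemma.

► **Lemma 2.** *For every $Z\subseteq E$, we have $\sum_i\omega_i(Z)\le B\,\rho(Z)$.*

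**Proof.** Replace $Z$ by a maximal linked subset, and let $p=|Z|$. Write $\omega_i=\omega_i(Z)$, $Y=\{i:\omega_i\ge1\}$ and $\Delta=\sum_i\omega_i$.

Subdivide each edge of $Z$ by a *midpoint*. For a node set $S\not\ni s$, let $d(S)$ count the edges entering $S$, and let $\mu(S)$ count the midpoints in $S$. Since $Z$ is linked, $d(S)\ge\mu(S)$.

The number $\rho(T_i\cup Z)=k_i+p-\omega_i$ is the maximum flow from $s$ when each midpoint can absorb one unit and $t_i'$ can absorb $k_i$ units. A cut with sink side $S$ has capacity $d(S)+p-\mu(S)$, plus $k_i$ if $t_i'\notin S$. For $i\in Y$, a minimum cut therefore gives a set $S_i\ni t_i'$ with
$$d(S_i)-\mu(S_i)=k_i-\omega_i.\tag{2}$$

Let $R_\ell$ be the set of nodes lying in at least $\ell$ of the sets $S_i$. Then $\sum_{i\in Y}\mu(S_i)=\sum_{j\ge1}\mu(R_j)$. Let $\alpha_{i,\ell}$ count the edges that enter $S_i$ and have their head in $R_\ell$.

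Suppose the head of an edge lies in $r\geq 0$ more of the sets $S_i$ than its tail. The edge then enters at least $r$ of the $S_i$ and exactly $r$ of the $R_j$. It can enter an $R_j$ with $j\ge\ell$ only if its head is in $R_\ell$. Hence
$$\sum_{i\in Y}\alpha_{i,\ell}\ \ge\ \sum_{j\ge\ell}d(R_j).\tag{3}$$

Decompose $x_i$ into paths and cycles. A path that avoids $R_\ell$ enters $S_i$ by one of $d(S_i)-\alpha_{i,\ell}$ edges, each carrying at most one unit of $x_i$. By (2), the flow of $x_i$ on edges entering $R_\ell$ is thus at least
$$k_i-d(S_i)+\alpha_{i,\ell}=\omega_i-\mu(S_i)+\alpha_{i,\ell}.$$
Summing over $i\in Y$ and using (3) gives
$$C\,d(R_\ell)\ \ge\ \Gamma_\ell:=\Delta-\sum_{j\ge1}\mu(R_j)+\sum_{j\ge\ell}d(R_j).$$
Since $\Gamma_\ell-\Gamma_{\ell+1}=d(R_\ell)$, we obtain $\Gamma_{\ell+1}\le(1-1/C)\Gamma_\ell$.

By (2), and by (3) with $\ell=1$, we have $\Gamma_1\le\sum_{i\in Y}k_i\le k\Delta$. Therefore $\Gamma_{J+1}\le e^{-J/C}k\Delta\le\Delta/3$. On the other hand, $\mu(R_j)\le p$ and $d(R_j)\ge\mu(R_j)$ give $\Gamma_{J+1}\ge\Delta-Jp$. So $\Delta\le\frac32Jp$. ◀

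### 3.1 Routing in rounds via prices

A set of requests is a *round* if the union of their sets $T_i$ is linked. One maximum flow computation routes an entire round with congestion one.

► **Theorem 3.** *For any single-source instance with unit capacities and demands, a deterministic polynomial-time algorithm partitions the requests into at most $6k\lceil C\ln3k\rceil$ rounds. In particular, it is an $O(k\log k)$-approximation for congestion when $k\ge2$.*

**Proof.** We maintain $R=4kB=6kJ$ rounds, initially empty. Each placed request has a price. While some request $i$ is unplaced, perform the following step.

1. For each round, compute an eviction set. Start with $T_i$ and scan the round in nonincreasing order of price. Keep request $j$ if adding $T_j$ leaves the kept edges linked, and otherwise put $j$ in the eviction set.
2. Choose a round whose eviction set has minimum total price $\pi$. Remove that set, and place $i$ in the round at price $1+2\pi$.

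The rounds remain valid throughout. We show that there are at most $2h$ steps.

Consider the scan of one round, and let $X$ be the union of the sets $T_j$ over a prefix of the scan. A rejected $T_j$ adds at most $k_j-1$ to the rank of the edges kept before it. By submodularity, it adds at most $k_j-1$ to the rank of $T_i$ together with all edges scanned before it. So if the prefix contains $r$ rejections, then $\rho(T_i\cup X)\le k_i+|X|-r$. As $X$ is linked, this says
$$r\le\omega_i(X).\tag{4}$$

Now stop after any number $\tau$ of steps. Let $\Pi$ be the sum of all $\tau$ prices assigned so far, and let $\Phi$ be the total price of the currently placed requests. The evicted placements have total price $\Pi-\Phi$. The pricing rule gives $\Pi=\tau+2(\Pi-\Phi)$, that is,
$$\tau=2\Phi-\Pi.$$

Fix a round in which the prices ever assigned sum to at most $\Pi/R$. Let $Z(\theta)$ be the union of $T_j$ over all requests ever placed in this round at a price above $\theta$. Then $\int_0^\infty\rho(Z(\theta))\,d\theta\le k\Pi/R$.

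When a currently placed request $i$ was last inserted, this round was one of its options. By (4) and monotonicity, its eviction set there contained at most $\omega_i(Z(\theta))$ requests with price above $\theta$. So the price of $i$ is at most $1+2\int_0^\infty\omega_i(Z(\theta))\,d\theta$. Summing over $i$ and applying Lemma 2,
$$\Phi\le h+2Bk\Pi/R=h+\Pi/2 .$$
Hence $\tau\le2h$. All prices are integers of $O(h)$ bits, so the running time is polynomial. ◀

A factor of order $k$ is unavoidable for rounds. Take $k+1$ requests with $k_i=k$. For every pair $\{i,j\}$, create a node with one edge from $s$ and with edges to $t_i$ and $t_j$. The optimal congestion is $2$, but no two requests fit in one round.

### 3.2 Logarithmic congestion via generic colors

A partition into $q$ rounds assigns each request a standard basis vector $a_i$ of a $q$-dimensional space, so that the spaces $\langle T_i\rangle\otimes a_i$ are independent. We avoid the example above by allowing $a_i$ to be an arbitrary vector.

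Let $q=2B=3J$. Give request $i$ the *color* $a_i=(a_{i1},\dots,a_{iq})$, whose entries are new variables. Write $a_u=a_i$ for $u\in T_i$. We work over the field $\mathbb F=\mathbb Q(z,a)$; extending the field does not change $\rho$ or $\omega_i$.

► **Lemma 4.** *The vectors $g_u\otimes a_u$, $u\in T$, are linearly independent over $\mathbb F$.*

We first show how the lemma gives the main result.

► **Theorem 5.** *Every single-source instance with unit capacities and demands has an integral routing with congestion at most $3\lceil C\ln3k\rceil$. If $G$ is acyclic, such a routing can be found in expected polynomial time.*

**Proof.** Form the matrix with columns $g_u\otimes a_u$. Its entry in row $(b,j)$ and column $u$ is $M_{bu}a_{uj}$. By Lemma 4 it has a nonzero $|T|\times|T|$ minor $\mathcal D$. We expand $F=(\det N)^q\,\mathcal D$ in two ways.

First use Laplace expansion with the rows grouped by $j$. Each term of $\mathcal D$ is a signed monomial in $a$ times a product of $q$ minors of $M$ with rows in $E_s$. By Lemma 1, $F$ is a polynomial, and for every $e$ it has total degree at most $q$ in $(z_{ef})_f$.

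Next group the columns by request. The minor with columns $T_i$ and rows $(b_1,j_1),\dots,(b_{k_i},j_{k_i})$ is zero if some $b_r$ repeats. Otherwise it equals
$$\pm\prod_r a_{ij_r}\cdot\det M[\{b_1,\dots,b_{k_i}\},T_i].$$
Since $\det N$ has constant term $1$, it is invertible as a power series in $z$. Lemma 1 now shows that every monomial of $F$ is divisible by a product $\prod_i m_i$, where $m_i$ is the monomial of a linkage of $T_i$.

Take any monomial of $F$ and the corresponding linkages. Each occurrence of an original edge $e$ on their walks is followed by another edge, and so contributes a variable $z_{ef}$. Thus $e$ occurs at most $q$ times. This proves existence.

Suppose now that $G$ is acyclic. Then $\mathcal D$ is a polynomial of degree at most $|T|(|E|+1)$. Substitute random integers from a range of twice this size for $z$ and $a$. By the Schwartz–Zippel lemma, the vectors remain independent with probability at least $1/2$. Repeat until they do.

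Put a token of color $a_u$ on each $u\in T$. A token of color $a_i$ on edge $f$ represents the vector $g_f\otimes a_i$. We maintain that the represented vectors are independent. By (1), a token on $f\notin E_s$ can be moved to some predecessor $e\to f$ while preserving independence. Process the edges in reverse topological order, and move all tokens off each $f\notin E_s$, one at a time.

When the turn of an edge comes, all tokens that ever visit it are on it together. Their colors must be independent. So there are at most $q$ of them, and no two belong to the same request. The reversed token trajectories form the required routing. ◀

**Proof of Lemma 4.** Suppose that the map
$$\Lambda:\mathbb F^T\to\mathbb F^{E_s}\otimes\mathbb F^q,\qquad \Lambda(v)=\sum_{u\in T}v_u\,g_u\otimes a_u$$
is not injective. We will find an edge set that violates Lemma 2. For $Z\subseteq E$ define
$$
\begin{aligned}
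P(Z)&=\operatorname{im}\Lambda+\langle Z\rangle\otimes\mathbb F^q,\\
I(Z)&=\{w\in\mathbb F^{E_s}: w\otimes\mathbb F^q\subseteq P(Z)\},\\
\psi(Z)&=|T|-\dim P(Z)+\tfrac q2\dim I(Z).
\end{aligned}
$$
The subspace $I(Z)$ contains $\langle Z\rangle$ and is monotone in $Z$. Our assumption gives $\psi(\emptyset)>0$. Choose an inclusion-maximal $Z$ with $\psi(Z)>0$, and write $P=P(Z)$ and $I=I(Z)$.

*Step 1: edges outside $Z$.* For $e\notin Z$, let
$$U_e=\{y\in\mathbb F^q: g_e\otimes y\in P\},\qquad r_e=\dim I(Z+e)-\dim I.$$
Adding $e$ to $Z$ raises $\dim P$ by $q-\dim U_e$. Maximality therefore gives
$$\tfrac q2\,r_e<q-\dim U_e .$$
If $g_e\in I$, then $U_e=\mathbb F^q$, which contradicts this inequality. So $g_e\notin I$ and $r_e\ge1$. The inequality then forces
$$I(Z+e)=I+\mathbb F g_e,\qquad \dim U_e<q/2.\tag{5}$$
In particular, for any $e,e'\notin Z$, some standard basis vector of $\mathbb F^q$ lies outside $U_e+U_{e'}$.

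*Step 2: $I=\langle Z\rangle$.* Fix $w\in I$. For each standard basis vector $\sigma$ of $\mathbb F^q$, choose a representation
$$w\otimes\sigma=\sum_{u\in E}g_u\otimes c_u^\sigma.\tag{6}$$
Here $c_u^\sigma$ is arbitrary for $u\in Z$, is a multiple of $a_u$ for $u\in T\setminus Z$, and is zero otherwise. Every sum of this form lies in $P$. Differentiating the coefficients $c_u^\sigma$ with respect to a $z$-variable preserves this form. Note also that $c_u^\sigma\in U_u$ for $u\notin Z$.

Put $y_f^\sigma=\sum_u M_{fu}c_u^\sigma$. From $NM=\mathrm{Id}$ and from (6),
$$y_e^\sigma=c_e^\sigma+\sum_{f:\,e\to f}z_{ef}\,y_f^\sigma\quad(e\in E),\qquad\quad y_b^\sigma=w_b\,\sigma\quad(b\in E_s).\tag{7}$$

Let $e\notin Z$ and $e\to f$, and write $\partial=\partial/\partial z_{ef}$. Differentiating $M=N^{-1}$ gives $\partial g_u=M_{fu}\,g_e$. So differentiating (6) gives
$$(\partial w)\otimes\sigma\equiv g_e\otimes y_f^\sigma\pmod P .$$
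This holds for every $\sigma$, so $\partial w\in I(Z+e)$. By (5), $\partial w\equiv\varphi_{ef}\,g_e\pmod I$ for a scalar $\varphi_{ef}$ that does not depend on $\sigma$. Substituting back,
$$y_f^\sigma-\varphi_{ef}\,\sigma\in U_e\qquad\text{for all }\sigma.\tag{8}$$
For $e\notin Z$ define $\chi_e=\sum_{f:\,e\to f}z_{ef}\varphi_{ef}$. Then (7) and (8) give
$$y_e^\sigma-\chi_e\,\sigma\in U_e\qquad\text{for all }\sigma.\tag{9}$$

We draw three conclusions, each by choosing $\sigma$ outside a sum of at most two of the spaces $U_e$.

- If $e,e'\notin Z$ both precede $f$, then $\varphi_{ef}=\varphi_{e'f}$, by (8). Call the common value $\varphi_f$.
- If in addition $f\notin Z$, then $\varphi_f=\chi_f$, by (8) and (9).
- If $b\in E_s\setminus Z$, then $\chi_b=w_b$, by (7) and (9).

If $f$ has no predecessor outside $Z$, set $\varphi_f=\chi_f$ when $f\notin Z$, and $\varphi_f=0$ when $f\in Z$. Using (1), we obtain modulo $\langle Z\rangle$
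$$\sum_{e\notin Z}\chi_e g_e=\sum_{f\notin E_s}\varphi_f\sum_{e\notin Z,\ e\to f}z_{ef}\,g_e\equiv\sum_{f\notin E_s}\varphi_f\,g_f\equiv\sum_{f\notin E_s\cup Z}\chi_f\,g_f .$$
Cancelling the common terms leaves $\sum_{b\in E_s\setminus Z}w_b\,g_b\equiv0$. Since $w=\sum_{b\in E_s}w_b\,g_b$, it follows that $w\in\langle Z\rangle$.

*Step 3: counting.* Let $K=\Lambda^{-1}(\langle Z\rangle\otimes\mathbb F^q)$. By Step 2,
$$\dim K=|T|-\dim P+q\,\rho(Z)=\psi(Z)+\tfrac q2\rho(Z)>B\,\rho(Z).$$

For $v\in K$, write $\Lambda(v)=\sum_{u\in Z}g_u\otimes c_u$, and put $\bar v_i=\sum_{u\in T_i}v_u\,g_u$. Differentiate the first equation with respect to $a_{ij}$. The vectors $g_u$ do not depend on $a$, so we get $\bar v_i\otimes\sigma_j\in P$, where $\sigma_j$ is the $j$th standard basis vector. This holds for all $j$, and hence $\bar v_i\in I=\langle Z\rangle$.

Each $T_i$ is linked, so $v\mapsto(\bar v_1,\dots,\bar v_h)$ is injective. It maps $K$ into $\bigoplus_i\big(\langle T_i\rangle\cap\langle Z\rangle\big)$. Thus $\sum_i\omega_i(Z)\ge\dim K>B\rho(Z)$, contradicting Lemma 2. ◀

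### 3.3 Lower bounds

A request with many paths can be made to block its own access to parts of the network. This lets one source simulate several.

► **Lemma 6.** *Consider a multipath instance $H$ with $D\ge2$ pairs $(s_j,t_j)$ on distinct nodes. Suppose that no edge enters any $s_j$, no edge leaves any $t_j$, and pair $j$ requires as many paths as the in-degree of $t_j$, which is at most $w$. Then one can construct a single-source instance with $k\le D2^Dw$ whose optimal congestion lies between $\gamma$ and $\max\{\gamma,2\}$, where $\gamma$ is the optimum of $H$. This holds for both the fractional and the integral optimum. The construction preserves acyclicity.*

**Proof.** Add a source $s$. For each $j$, list the other requests as $i_1,\dots,i_{D-1}$, and create a chain of nodes $v_1=s_j,v_2,\dots,v_{D-1},v_D=s$, whose inner nodes are new. For $r=1,\dots,D-1$, add a bundle of $2^rw$ parallel edges from $v_{r+1}$ to $v_r$. Also add $2^rw$ parallel edges from $v_r$ to $t_{i_r}$. Let $k_i$ be the new in-degree of $t_i$, which is at most $D2^Dw$.

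Every feasible flow for a request saturates all edges into its sink. In the chain of $j$, request $i_r$ therefore sends $2^rw$ units directly from $v_r$ to $t_{i_r}$. This uses up the bundle into $v_r$, so none of its flow enters $H$ through $s_j$. Hence every solution restricts to a solution of $H$.

Conversely, take a solution of $H$. The bundle into $v_r$ must carry $2^rw$ units for $i_r$. For all other requests together it must carry at most $w+\sum_{1\le r'<r}2^{r'}w<2^rw$ units. Give $i_r$ every edge of the bundle, and put the other units on distinct edges. The new edges then have congestion at most $2$. ◀

► **Theorem 7.** *The following hold for single-source instances with unit demands.*

1. *With unit capacities, the integrality gap is $\Omega(\log k/\log\log k)$, even in acyclic graphs.*
2. *With unit capacities and $k\le160$, it is NP-hard to decide whether congestion $2$ is achievable.*
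3. *With arbitrary capacities, where congestion is load divided by capacity, the integrality gap is at least $k$.*

**Proof.** (1) Take a directed path containing $D^D$ marked edges, with an unmarked edge between consecutive ones. For $j=0,\dots,D$, partition the marked edges into consecutive *level-$j$ blocks* of size $D^j$. A level-$j$ block with $j\ge1$ has $D$ *children* at level $j-1$.

For $j=1,\dots,D$, create nodes $s_j$ and $t_j$. For every level-$j$ block $L$, create a node $d_L$ with one edge to $t_j$. For every child $L'$ of $L$, add an edge from $s_j$ to the start of $L'$, and an edge from the end of $L'$ to $d_L$. Pair $j$ requires one path through each of its nodes $d_L$. Call this instance $H$.

Sending $1/D$ through every child gives fractional congestion $1$. In an integral solution, the path of pair $j$ through $d_L$ traverses some child of $L$ completely, because it can join the long path only at the start of a level-$(j-1)$ block. Start at the level-$D$ block and repeatedly descend to such a child. We end at an edge used by all $D$ pairs.

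Apply Lemma 6 with $w=D^{D-1}$. The resulting acyclic instance has $k\le(2D)^D$, fractional congestion at most $2$, and integral congestion at least $D$. Larger values of $k$ are obtained by adding parallel $s$-$t_i$ edges and raising $k_i$ by the same number.

(2) Bentert et al. [4, Theorem 1.1] proved that it is NP-complete to decide whether five given pairs in a directed graph can be joined by paths using each node at most twice. Split every node into an edge, attach private sources and sinks, and apply Lemma 6 with $D=5$ and $w=1$.

(3) Take $H$ with $D=k$, give its edges capacity one, and delete the nodes $t_j$. Join a new source $s$ to each $s_j$ by a single edge of capacity $D^D$. For every level-$j$ block $L$ with $j\geq1$, create a request for $k$ paths. Its sink is a new node with one edge from $d_L$ and one edge from each $s_{j'}$ with $j'\ne j$.

Disjointness forces the path through $d_L$ to pass through $s_j$. As in part (1), the fractional congestion is $1$ and the integral congestion is at least $k$. ◀

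Three questions remain open. Can the routing of Theorem 5 be found in polynomial time in graphs with cycles? Is the unit-capacity gap $\Theta(\log k/\log\log k)$? Is the gap bounded by a function of $k$ when capacities are arbitrary?
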